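# A SHORT PROOF THAT ACCUMULATION POINTS OF THE RIEMANNIAN ε-SUBGRADIENT ALGORITHM ARE STATIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Grohs and Hosseini. For a locally Lipschitz function with bounded initial sublevel set on a complete finite-dimensional Riemannian manifold, their ε-subgradient algorithm, run with radii below the injectivity radius, either stops with a zero vector or has only Clarke stationary accumulation points. The proof uses no property of the ε-subdifferential. It consists of one inequality for the inner loop, a count of descent steps, and one inequality for the limit. The sequence of outer iterates is infinite unless the algorithm stops or one of its one-dimensional searches fails to return. These searches always have solutions, although the original bisection may fail to find one.

*Key words and phrases.* Riemannian manifolds, Lipschitz function, Descent method, Clarke directional derivative.

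*AMS Subject Classifications:* 49J52, 65K05, 58C05.

## 1. Introduction

We study the minimization of a locally Lipschitz function $f$ on a complete Riemannian manifold $M$. A typical instance is the total variation denoising of manifold-valued signals.

Near a kink of $f$, a single gradient says little about how to descend. In linear spaces Goldstein [6] therefore used the convex hull $\partial_\varepsilon f(x)$ of all subgradients at points within distance $\varepsilon$ of $x$. Mahdavi-Amiri and Yousefpour [12] replaced this set by the convex hull of finitely many subgradients, collected one at a time.

Grohs and Hosseini [7] carried the latter method over to manifolds, where it is defined for radii below the injectivity radius. Their main result [7, Theorem 3.18] assumes that the initial sublevel set is bounded. It states that either the method stops with a zero vector, or all accumulation points of its outer iterates are stationary.

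**Contributions.** We prove this theorem under the same hypotheses, starting from the definition of the Clarke directional derivative $f^\circ$. The count of descent steps is the same as in [7]. The two substantial parts of the argument are replaced.

The first is the passage to the limit. In [7] it rests on descriptions of the Riemannian ε-subdifferential, its upper semicontinuity, and its behavior as $\varepsilon\downarrow0$ (Lemmas 3.4, 3.5, 3.8 and Remarks 3.6, 3.7 there). We fix a test direction *before* taking the limit. In that direction the whole convex hull is dominated by one sampled subgradient, and hence by one value of $f^\circ$; see (3.4). No subgradient has to converge, and neither set-valued limits nor parallel transport are needed.

The second is the finiteness of the inner loop. In [7, Theorem 3.15] it is obtained by optimizing a quadratic estimate and iterating the resulting contraction. We observe instead that the collected vectors stay a fixed distance apart; see (3.3). This gives up the dimension-free iteration count provided by the contraction, which is not part of the convergence theorem.

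The method calls two one-dimensional searches, and the proof in [7] takes it that they return. The stationarity assertion does not require this. The further assertion that there are infinitely many outer iterates does, so Theorem 3.4 states the two separately. Section 4 shows that the searches are always solvable, and that the proviso cannot be removed for the bisection used in [7].

**Previous Work.** The later Riemannian methods [8, 10, 14] also work with an ε-subdifferential, defined through vector transports. In $\mathbb R^n$, a close counterpart of the theorem is [13, Theorems 4.2 and 5.1], for weakly upper semismooth functions. Its proof again uses the contraction estimate, and it quotes upper semicontinuity of the subdifferential to take limits in $\partial_{\varepsilon_k}f(x_{k+1})$. Our argument therefore removes these two steps in the linear case as well.

The ideas behind both replacements are classical. Showing that new points keep away from old ones in a compact set is the convergence argument for cutting-plane methods [2, 11]. Packing has also been used recently in [4], to build a net of directions for finding Goldstein stationary points. Verifying $f^\circ\ge0$ one direction at a time is customary for direct search methods [1], and upper semicontinuity of $f^\circ$ is used in this way for an optimality condition in [14, Theorem 3.2]. That the bisection can run forever was shown by Gebken [5].

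## 2. Preliminaries

Let $M$ be a complete finite-dimensional Riemannian manifold and let $f:M\to\mathbb R$ be locally Lipschitz. We write $i_M(x)$ for the injectivity radius at $x$.

We use three textbook facts. Closed bounded subsets of $M$ are compact. The map $\exp:TM\to M$ is smooth, with $d\exp_x(0)=\mathrm{Id}$. Finally, the Gauss lemma states that

$$\langle d\exp_x(tg)v,\ d\exp_x(tg)g\rangle=\langle v,g\rangle\qquad(v,g\in T_xM,\ t\in\mathbb R).\tag{2.1}$$

**Definition 2.1** (Clarke derivative, subdifferential; see [3, 9])**.** For $u\in T_xM$ put

$$f^\circ(x;u):=\limsup_{\substack{(y,u')\to(x,u)\text{ in }TM\\ t\downarrow0}}\frac{f(\exp_y(tu'))-f(y)}{t},$$

$$\partial f(x):=\{\xi\in T_xM:\ \langle\xi,u\rangle\le f^\circ(x;u)\text{ for all }u\in T_xM\}.$$

We call $x$ *stationary* if $0\in\partial f(x)$, that is, if $f^\circ(x;u)\ge0$ for all $u\in T_xM$.

In [7, Definition 2.2] the vector $u'$ is tied to $y$ by a chart. This gives the same value. Indeed, in coordinates $\exp_y(tu')=y+tu+o(t)$ as $(y,u',t)\to(x,u,0)$. Since $f$ is locally Lipschitz, both upper limits equal the usual Clarke derivative of the coordinate expression of $f$.

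**Proposition 2.2.** *The function $f^\circ$ is upper semicontinuous on $TM$, and the subgradients of $f$ at the points of a compact set are uniformly bounded.*

*Proof.* If $f^\circ(x;u)<a$, then the difference quotients have supremum less than $a$ on $U\times(0,\tau)$, for some open $U\ni(x,u)$ and some $\tau>0$. Hence $f^\circ<a$ on $U$.

If $f$ is $L$-Lipschitz on an open set containing $y$ and $\xi\in\partial f(y)$, then $\|\xi\|^2\le f^\circ(y;\xi)\le L\|\xi\|$. Finitely many such open sets cover a compact set. □

## 3. The Riemannian ε-Subgradient Algorithm

### 3.1. Basic Properties.

For $z\in T_xM$ with $\|z\|<i_M(x)$, the method moves vectors from $\exp_x z$ to $x$ by the derivative of the logarithm,

$$D_z:=(d\exp_x(z))^{-1}:T_{\exp_xz}M\to T_xM.$$

We denote its adjoint by $D_z^*$.

**Definition 3.1** (ε-sample)**.** Let $0<\varepsilon<i_M(x)$. An *ε-sample at $x$* is a vector $D_z\xi$ with $z\in T_xM$, $\|z\|\le\varepsilon$ and $\xi\in\partial f(\exp_xz)$.

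**Lemma 3.2.** *Let $0<\varepsilon<i_M(x)$.*

*(a) If $\gamma(t)=\exp_x(tg)$ with $\|g\|=1$, then $\langle D_{tg}\xi,g\rangle=\langle\xi,\gamma'(t)\rangle$ for $t\in[0,\varepsilon]$ and $\xi\in T_{\gamma(t)}M$.*

*(b) The ε-samples at $x$ form a bounded set.*

*(c) If $(p_k,u_k)\to(p,u)$ and $(p_k,z_k)\to(p,0)$ in $TM$, with $\|z_k\|<i_M(p_k)$, then $(\exp_{p_k}z_k,\ D_{z_k}^*u_k)\to(p,u)$.*

*Proof.* Part (a) is (2.1) with $v=D_{tg}\xi$. Part (b) follows from Proposition 2.2 and the continuity of $D_z$ on the compact ball $\|z\|\le\varepsilon$. For (c), take a smooth orthonormal frame near $p$. In this frame the matrix of $d\exp_{p_k}(z_k)$ tends to the identity. So does its inverse transpose, which is the matrix of $D_{z_k}^*$. □

### 3.2. Descent Directions.

The inner loop is Algorithm 2 of [7], with each new subgradient moved to $T_xM$ as in [7, Lemma 3.14].

> **Algorithm A.** $w=\mathit{Descent}(x,\delta,c,\varepsilon)$.
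>
> Input: $x\in M$, $\delta>0$, $c\in(0,1)$, $0<\varepsilon<i_M(x)$. Let $W$ consist of one ε-sample at $x$.
>
> Step 1. Let $w$ be the shortest vector of $\operatorname{conv}W$. If $\|w\|\le\delta$, return $w$.
>
> Step 2. Put $g=-w/\|w\|$ and $\gamma(t)=\exp_x(tg)$. If $f(\gamma(\varepsilon))\le f(x)-c\varepsilon\|w\|$, return $w$.
>
> Step 3 (Subgradient search). Find $t\in[0,\varepsilon]$ and $\xi\in\partial f(\gamma(t))$ with
> $$\langle\xi,\gamma'(t)\rangle\ge-c\|w\|.\tag{3.1}$$
> Add $D_{tg}\xi$ to $W$ and go to Step 1.

Any procedure may be used in Step 3. The one in [7, Algorithm 1] is a bisection whose exit test is (3.1).

**Lemma 3.3.** *A call of Algorithm A adds only finitely many vectors to $W$.*

*Proof.* Let $v'$ be the vector added in Step 3, and let $v$ be any vector already in $W$. Since $w$ is the shortest vector on the segment $[w,v]$, we have $\langle v-w,w\rangle\ge0$, that is, $\langle v,g\rangle\le-\|w\|$. By (3.1) and Lemma 3.2(a), $\langle v',g\rangle\ge-c\|w\|$. Thus

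$$\|v'-v\|\ge\langle v'-v,g\rangle\ge(1-c)\|w\|>(1-c)\delta.\tag{3.3}$$

An infinite sequence of added vectors would therefore have no convergent subsequence, contrary to Lemma 3.2(b). □

### 3.3. Convergence.

We now state the outer loop.

> **Algorithm B.** Minimization.
>
> Input: $x_1\in M$, $c\in(0,1)$, and positive sequences $\varepsilon_k\to0$, $\delta_k\to0$. Set $x=x_1$ and $k=1$.
>
> Step 1. Compute $w=\mathit{Descent}(x,\delta_k,c,\varepsilon_k)$. If $w=0$, stop.
>
> Step 2. If $\|w\|\le\delta_k$, set $x_{k+1}=x$, increase $k$ by one and go to Step 1.
>
> Step 3 (Line search). With $g=-w/\|w\|$, find $\sigma\ge\varepsilon_k$ such that
> $$f(\exp_x(\sigma g))\le f(x)-c\sigma\|w\|.$$
> Replace $x$ by $\exp_x(\sigma g)$ and go to Step 1.

Algorithm 5 of [7] is the special case in which $c=c_1$, the sequences $\varepsilon_k,\delta_k$ are geometric, and $\sigma$ is computed by Algorithms 3 and 4 there. Any output of those routines meets the requirements of Step 3. Their first trial step is $\varepsilon_k$, which has already passed the decrease test, so it is either accepted or enlarged. Each later trial step is an enlargement or the midpoint of two earlier ones. Only a step that passes the decrease test is returned.

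As in [7], the method is defined only if $\varepsilon_k<i_M(x)$ at each call of Algorithm A. All iterates lie in

$$N:=\{x\in M:\ f(x)\le f(x_1)\},$$

so it suffices to take every $\varepsilon_k$ below $\inf_N i_M$. This number is positive when $N$ is bounded.

By an accumulation point we mean the limit of an infinite subsequence. Part (i) below contains [7, Theorem 3.18].

**Theorem 3.4.** *Let $f$ be locally Lipschitz on a complete finite-dimensional Riemannian manifold, and let $N$ be bounded. Consider any run of Algorithm B with $\varepsilon_k<i_M(x)$ at each call of Algorithm A.*

*(i) Either the run stops after finitely many iterations with $w=0$, or every accumulation point of $\{x_k\}$ is stationary.*

*(ii) If the run does not stop, and each of its subgradient searches and line searches returns, then $\{x_k\}$ is infinite and has an accumulation point.*

*Proof.* (i) Suppose that $x_{k+1}\to x^*$ along a subsequence, to which we restrict $k$. Fix $u\in T_{x^*}M$ and choose $u_k\in T_{x_{k+1}}M$ with $(x_{k+1},u_k)\to(x^*,u)$.

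When $x_{k+1}$ was defined, Algorithm A had returned a convex combination $w_k$ of $\varepsilon_k$-samples at $x_{k+1}$ with $\|w_k\|\le\delta_k$. At least one of these samples, say $D_{z_k}\xi_k$, satisfies $\langle D_{z_k}\xi_k,u_k\rangle\ge\langle w_k,u_k\rangle$. Hence

$$-\delta_k\|u_k\|\ \le\ \langle w_k,u_k\rangle\ \le\ \langle\xi_k,D_{z_k}^*u_k\rangle\ \le\ f^\circ\big(\exp_{x_{k+1}}z_k;\ D_{z_k}^*u_k\big).\tag{3.4}$$

The left side tends to $0$. Since $\|z_k\|\le\varepsilon_k\to0$, the argument of $f^\circ$ tends to $(x^*,u)$ by Lemma 3.2(c). Upper semicontinuity gives $f^\circ(x^*;u)\ge0$. As $u$ was arbitrary, $x^*$ is stationary.

(ii) The set $N$ is compact, so $f$ is bounded below on it. Every call of Algorithm A returns, by Lemma 3.3. For fixed $k$, each line search lowers $f$ by at least $c\varepsilon_k\delta_k$, so only finitely many occur before $k$ increases. Thus $\{x_k\}$ is an infinite sequence in the compact set $N$. □

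**Remark 3.5.** The maps $D_z$ enter only through Lemma 3.2. If one uses $(d\exp_x(z))^*$ in their place, part (a) becomes the definition of the adjoint, and parts (b) and (c) hold for the same reasons as before. For that variant, Theorem 3.4 needs no bound by the injectivity radius.

## 4. The One-Dimensional Searches

The proof of Theorem 3.4 is complete, and we end by examining the proviso in part (ii). First, it can be met for every locally Lipschitz $f$. The idea of sampling the segment at random is taken from [15].

**Proposition 4.1.** *Each line search and each subgradient search has a solution. A subgradient search returns with probability one if it draws $t\in[0,\varepsilon]$ uniformly and independently, each time testing a $\xi\in\partial f(\gamma(t))$ that maximizes $\langle\xi,\gamma'(t)\rangle$.*

*Proof.* A line search is reached only after Algorithm A has returned in its Step 2, so $\sigma=\varepsilon_k$ solves it.

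In a subgradient search, $f\circ\gamma$ is Lipschitz on $[0,\varepsilon]$ and the decrease test has failed. Therefore

$$\int_0^\varepsilon(f\circ\gamma)'(t)\,dt=f(\gamma(\varepsilon))-f(x)>-c\varepsilon\|w\|.$$

It follows that $f^\circ(\gamma(t);\gamma'(t))\ge(f\circ\gamma)'(t)>-c\|w\|$ on a set of positive measure. For each such $t$ a maximizing subgradient satisfies (3.1), by the standard formula $f^\circ(y;u)=\max_{\xi\in\partial f(y)}\langle\xi,u\rangle$ (see [3, Proposition 2.1.2], applied in a chart). Independent uniform draws hit this set with probability one. □

Second, the proviso cannot be dropped when the bisection of [7] is used. The following example is a variation on Gebken's [5, Example 1]. Here $f$ is smooth near every tested point, so the rule for selecting subgradients plays no role.

**Example 4.2.** On $M=\mathbb R$ let

$$f(y)=\begin{cases}y\,\big(1-\sin(2\pi\log_4|y|)\big),&-1\le y<0,\\ -y,&0\le y\le1,\\ |y|-2,&|y|>1.\end{cases}$$

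This function is Lipschitz and has bounded sublevel sets. Take $x_1=-\frac14$, $\varepsilon_1=\frac34$, $c=\delta_1=\frac12$, and the first sample $f'(x_1+\varepsilon_1)=-1$. Then $w=-1$ and $g=1$. The decrease test fails, because $f(\frac12)-f(-\frac14)=-\frac14>-\frac38$.

Write $y=x_1+t$ and $H(y)=f(y)+y/2$. The bisection starts from $[a,b]=[-\frac14,\frac12]$. It tests $b$ and then the successive midpoints $m$, replacing $a$ by $m$ if $H(m)<H(b)$, and $b$ by $m$ otherwise. For $r=4^{-j}$ with $j\ge1$,

$$H(2r)=-r,\qquad H(r/2)=-r/4,\qquad H(-r/4)=-3r/8.$$

Thus $[-r,2r]$ becomes $[-r,r/2]$ and then $[-r/4,r/2]$, after which the pattern repeats with $r/4$ in place of $r$.

At the positive test points $f'=-1$, and at the negative ones $f'=1-2\pi/\ln4<-1$. The exit test $f'\ge-\frac12$ is never met, so $x_2$ is never produced.
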